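# The Implicit Bias of Minima Stability: A View from the Output Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

The step size of stochastic gradient descent (SGD) limits which functions a neural network can learn. For univariate ReLU networks with one hidden layer, Mulayoff, Michaeli and Soudry proved that at a linearly stable minimum, a weighted $L_1$ norm of the network's second derivative is at most $1/\eta-1/2$, where $\eta$ is the step size. We give a simpler proof. We shift the output bias, take one step, and read the bound off the distance to the minimum. The argument uses one column of the Hessian and no eigenvalues, and it does not require the network to interpolate the data. Since the shift switches no neuron on or off, the same computation also gives their theorem on non-differentiable minima, without its error term.

## 1 Introduction

An over-parameterized network can fit its training set in many ways, and the optimizer decides which fit is returned. One mechanism behind this choice is dynamical stability: a large step size makes some minima repelling [2]. Mulayoff, Michaeli and Soudry [1] turned this fact about parameters into a fact about functions. They showed that a shallow univariate ReLU network $f$ at a linearly stable minimum of the quadratic loss obeys

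$$\int_{\mathbb R}|f''(x)|\,g(x)\,\mathrm dx\le \frac1\eta-\frac12, \tag{1}$$

where $g$ is an explicit weight determined by the training inputs.

The proofs we know of (1) and its extensions [1, 3, 4, 5] all pass through the top eigenvalue of the Hessian. In [1], stability bounds this eigenvalue from above. To bound it from below, one computes the whole Hessian, factors it using interpolation, moves the eigenvalue problem from parameter space to sample space, and chooses a test vector there. Non-differentiable minima need a separate and longer argument, which loses an additive term.

Here we avoid the eigenvalue problem by testing stability on one perturbation, a shift of the output bias. The derivative of the loss in this direction is the mean residual, so the mean response of SGD can be written down at once. One step multiplies the shift by $1-\eta$ and also moves the hidden neurons. Stability forbids the total displacement from growing, which gives

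$$\underbrace{(1-\eta)^2}_{\text{output bias}}+\underbrace{2\eta^2\int_{\mathbb R}|f''(x)|\,g(x)\,\mathrm dx}_{\text{lower bound for the hidden neurons}}\le 1 .$$

This is (1), rearranged.

## 2 Minima stability

We use the definitions of [1]. Let $\mathcal L=\frac1n\sum_{j=1}^n\ell_j$ be a loss on $\mathbb R^d$, and let $\hat{\mathcal L}_t$ be the average of the $\ell_j$ over the batch used at time $t$. Batches have a fixed size and are drawn uniformly and independently. The step size is $\eta>0$, and $\varepsilon>0$ is arbitrary.

### 2.1 Twice differentiable minima

**Definition 1** (Linear stability). *A twice differentiable minimum $\theta^*$ is linearly stable if the iterates*

$$\theta_{t+1}=\theta_t-\eta\big(\nabla\hat{\mathcal L}_t(\theta^*)+\nabla^2\hat{\mathcal L}_t(\theta^*)(\theta_t-\theta^*)\big) \tag{2}$$

*satisfy $\limsup_{t\to\infty}\mathbb E\|\theta_t-\theta^*\|\le\varepsilon$ whenever $\|\theta_0-\theta^*\|\le\varepsilon$.*

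Although this condition is asymptotic, it constrains the first step.

**Lemma 1** (The mean step does not expand). *Let $\theta^*$ be linearly stable and let $H=\nabla^2\mathcal L(\theta^*)$. Then $\|e-\eta He\|\le1$ for every unit vector $e$.*

*Proof.* Put $A=I-\eta H$ and $\theta_0=\theta^*+\varepsilon e$. The batch at time $t$ is independent of $\theta_t$, and $\nabla\mathcal L(\theta^*)=0$, so averaging (2) gives $\mathbb E[\theta_t-\theta^*]=\varepsilon A^te$. Stability therefore makes $M=\sup_t\|A^te\|$ finite. Since $A$ is symmetric,

$$\|A^te\|^2=\langle e,A^{2t}e\rangle\le M\qquad\text{for all }t.$$

Hence $M^2\le M$, and so $\|Ae\|\le M\le1$. $\square$

### 2.2 Non-differentiable minima

Now suppose that $\mathbb R^d$ is partitioned into regions, on each of which every $\ell_j$ agrees with an analytic function on $\mathbb R^d$. Write $\hat\psi_{t,\theta}$ for the analytic function that represents $\hat{\mathcal L}_t$ on the region containing $\theta$.

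**Definition 2** (Strong linear stability). *A minimum $\theta^*$ is linearly strongly stable if the iterates*

$$\theta_{t+1}=\theta_t-\eta\big(\nabla\hat\psi_{t,\theta_t}(\theta^*)+\nabla^2\hat\psi_{t,\theta_t}(\theta^*)(\theta_t-\theta^*)\big) \tag{3}$$

*satisfy $\sup_t\mathbb E\|\theta_t-\theta^*\|\le\varepsilon$ whenever $\|\theta_0-\theta^*\|\le\varepsilon$.*

In [1] the iterates are also assumed to stay in the regions adjacent to $\theta^*$. We will not need this.

## 3 The implicit bias of minima stability

Let $(X,Y)$ be a uniformly chosen element of the training set $\{(x_j,y_j)\}_{j=1}^n$. With $\sigma(z)=\max\{z,0\}$, the network and its loss are

$$f_\theta(x)=c+\sum_{i=1}^k a_i\,\sigma(w_ix+b_i),\qquad \mathcal L(\theta)=\tfrac12\,\mathbb E\big[(f_\theta(X)-Y)^2\big]. \tag{4}$$

The vector $\theta\in\mathbb R^{3k+1}$ consists of the blocks $(w_i,b_i,a_i)$ and the output bias $c$. Neuron $i$ is *active* at $x$ if $w_ix+b_i>0$. The *activation pattern* of $\theta$ records which neurons are active at which training inputs. As in [1, Appendix VII], the regions of Sec. 2.2 are the sets on which this pattern is constant.

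The weight in (1) is $g=\min\{g^-,g^+\}$, where

$$\begin{aligned}
g^-(x)&=\mathbb P^2(X<x)\;\mathbb E[x-X\mid X<x]\,\sqrt{1+(\mathbb E[X\mid X<x])^2},\\
g^+(x)&=\mathbb P^2(X>x)\;\mathbb E[X-x\mid X>x]\,\sqrt{1+(\mathbb E[X\mid X>x])^2}.
\end{aligned} \tag{5}$$

Each expression is taken to be zero when its event is empty, so $g$ vanishes outside the range of the data. The second derivative of a network is a finite sum of point masses, and $|f''|$ denotes its total variation measure.

**Theorem 1** (Twice differentiable stable minima). *Let $\theta^*$ be a twice differentiable minimum of $\mathcal L$ that is linearly stable for SGD with step size $\eta$. Then $f=f_{\theta^*}$ satisfies (1).*

This is Theorem 1 of [1], without the assumption $\mathcal L(\theta^*)=0$. There, a function is called stable if some minimum implementing it is stable, and the smoothness hypothesis is worded as the absence of knots at training points. The title, discussion and proof of that theorem take this to mean that the minimum is twice differentiable, and so do we.

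**Theorem 2** (Non-differentiable strongly stable minima). *Let $\theta^*$ be any point with $\mathcal L(\theta^*)=0$ that is linearly strongly stable for SGD with step size $\eta$. Then $f=f_{\theta^*}$ satisfies (1).*

Theorem 2 of [1] has $1/\eta-1/2+\Delta$ on the right-hand side, where $\Delta>0$ grows with the number of excess neurons and with the size of the parameters and inputs. Theorem 2 shows that this term can be dropped.

## 4 Proofs

Let $e$ be the unit vector of the coordinate $c$. At $\theta^*$, let $p_i$ be the fraction of training inputs at which neuron $i$ is active, and let $m_i$ be the mean of those inputs ($m_i=0$ if there are none). We omit the stars from the entries of $\theta^*$.

### 4.1 Twice differentiable minima

*Proof of Theorem 1.* A neuron is affine where it is active and zero elsewhere. Hence, as long as the activation pattern is that of $\theta^*$,

$$\frac{\partial\mathcal L}{\partial c}=\mathbb E[f_\theta(X)-Y]=c-\mathbb E[Y]+\sum_{i=1}^k p_i\,a_i\,(w_im_i+b_i). \tag{6}$$

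The gradient of (6) at $\theta^*$ is the column $v=He$ of the Hessian.¹ Its $c$-entry is $1$, and its $i$th block is

$$v_i=p_i\,\big(a_im_i,\;a_i,\;w_im_i+b_i\big). \tag{7}$$

So Lemma 1 says that

$$\|e-\eta v\|^2=(1-\eta)^2+\eta^2\sum_{i=1}^k\|v_i\|^2\le1. \tag{8}$$

A neuron with $w_i=0$ contributes nothing to $f''$. Any other neuron contributes a point mass $a_i|w_i|$ at $\tau_i=-b_i/w_i$, and is active exactly on one side of $\tau_i$. By (5), the number $p_i^2|m_i-\tau_i|\sqrt{1+m_i^2}$ is then $g^-(\tau_i)$ or $g^+(\tau_i)$. The inequality $\alpha^2+\beta^2\ge2|\alpha\beta|$, used as in [1], gives

$$\|v_i\|^2=p_i^2\big(a_i^2(1+m_i^2)+w_i^2(m_i-\tau_i)^2\big)\ge2|a_iw_i|\,g(\tau_i). \tag{9}$$

By the triangle inequality, (9) and (8),

$$\int_{\mathbb R}|f''(x)|\,g(x)\,\mathrm dx\le\sum_{i:\,w_i\ne0}|a_iw_i|\,g(\tau_i)\le\frac{1-(1-\eta)^2}{2\eta^2}=\frac1\eta-\frac12.\qquad\square \tag{10}$$

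¹ If no $w_ix_j+b_i$ vanishes, the pattern is constant near $\theta^*$ and (6) holds in a neighborhood. Formula (7) also holds for a neuron with some $w_ix_j+b_i=0$. The one-sided derivatives of $\partial\mathcal L/\partial c$ in $b_i$ differ by $a_i\mathbb P(w_iX+b_i=0)$, so twice differentiability forces $a_i=0$. The partial derivatives of $a_i\mathbb E[\sigma(w_iX+b_i)]$ are then $(0,0,p_i(w_im_i+b_i))$, as in (7).

### 4.2 Non-differentiable minima

Steps (9) and (10) used nothing about $\theta^*$ except (8). It therefore suffices to prove (8) for the vector $v$ with $c$-entry $1$ and blocks (7).

*Proof of Theorem 2.* Let $I_{ij}\in\{0,1\}$ indicate whether neuron $i$ is active at $x_j$ under $\theta^*$. On the region containing $\theta^*$, the loss is the polynomial

$$\psi(\theta)=\frac1{2n}\sum_{j=1}^n\Big(c-y_j+\sum_{i=1}^kI_{ij}\,a_i(w_ix_j+b_i)\Big)^2 .$$

Since $\psi\ge0=\psi(\theta^*)$, we have $\nabla\psi(\theta^*)=0$. Since $\partial\psi/\partial c$ equals the right-hand side of (6) for all $\theta$, we have $\nabla^2\psi(\theta^*)e=v$.

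The output bias does not affect the activation pattern, so $\theta_0=\theta^*+\varepsilon e$ lies in the same region as $\theta^*$. Averaging the first step of (3) gives $\mathbb E[\theta_1-\theta^*]=\varepsilon(e-\eta v)$. By strong stability,

$$\varepsilon\|e-\eta v\|\le\mathbb E\|\theta_1-\theta^*\|\le\varepsilon,$$

which is (8). $\square$

The conclusion does not depend on how boundary points are assigned to regions. One may replace $e$ by a nearby unit vector that also lowers every $b_i$ slightly. Then $\theta_0$ lies in the interior of the region with pattern $(I_{ij})$, and letting the vector tend to $e$ recovers (8).

## 5 Example

We check that testing a single perturbation loses nothing in the constant. Fix $0<\eta<2$ and put $a=\sqrt{1/\eta-1/2}$. The network

$$f(x)=a\,\sigma(\sqrt2ax)+a\,\sigma(-\sqrt2ax)=\sqrt2a^2|x|$$

interpolates the two training points $(\pm1,\sqrt2a^2)$. Here $f''$ is a mass $2\sqrt2a^2$ at the origin and $g(0)=\sqrt2/4$, so (1) holds with equality.

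This minimum is stable for full batches. The vectors $\phi_\pm=\nabla_\theta f_\theta(\pm1)$ have squared norm $1+4a^2$ and inner product $1$. Thus $H=\frac12(\phi_+\phi_+^T+\phi_-\phi_-^T)$ has nonzero eigenvalues $2a^2$ and $1+2a^2=2/\eta$, and $I-\eta H$ has norm one.

## 6 Related work

The selection of minima by linear stability was studied by Wu, Ma and E [2]. The bound (1), the weight $g$ and Definitions 1 and 2 are from Mulayoff et al. [1], which is the closest work to ours. Our vector $v$ appears in their Appendix VI as $\Phi\mathbf 1/n$, where $\Phi$ is the matrix of tangent features. Steps (9) and (10) are a condensed form of their estimate of its norm, and we claim no novelty for them. Averaging the dynamics is also as in [1], and the rest of Lemma 1 is the standard argument that a power-bounded symmetric matrix has norm at most one.

Our contribution is to recognize $v$ as the output-bias column of the Hessian and to test stability in that direction. For Theorem 1, this removes the top eigenvector, the computation of the full Hessian, its factorization as $\Phi\Phi^T/n$, the passage from $\Phi^T$ to $\Phi$, and the choice of a test vector in sample space. For Theorem 2, it removes the instability criterion for approximate common eigenvectors, the comparison of Hessians across activation patterns, and the count of switching neurons [1, Lemmas 2 and 5, Appendices III and VIII–X].

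Nacson et al. [3] extended (1) to multivariate inputs, using the same test vector as [1]. Qiao et al. [4] dropped interpolation by bounding the residual part of the Hessian separately. For inputs in $[-R,R]$ with $R\ge1$, their Theorem 4.1 adds $R\sqrt{2\mathcal L(\theta)}$ to the bound, and Liang et al. [5, Theorem 3.2] proved a multivariate analogue. Those two results apply at any twice differentiable point whose top Hessian eigenvalue is at most $2/\eta$. Theorem 1 applies only at stable minima, but there it needs no additional term.

The output bias has been used before to study curvature. Galli et al. [6] obtain a constant lower bound on sharpness from the diagonal Hessian block of the last-layer bias. In our setting that block is the entry $\langle e,He\rangle=1$, while the information about $f''$ lies in the other entries of the same column.

## 7 Conclusion

The smoothness bound for stable shallow ReLU networks follows from the response of SGD to a constant shift of the output. Each knot makes its neuron move when this shift is corrected, and stability limits the total movement. Because the shift leaves the activation pattern intact, one computation covers both twice differentiable and non-differentiable minima, with the same sharp constant.
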